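# Externally Valid Policy Evaluation under Unmeasured Selection without a Sensitivity Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial describes the people who enrolled in it, and enrolment may depend on factors that nobody recorded. Existing certificates for the loss of a policy in a target population therefore require a bound $\Gamma$ on hidden selection, which the data do not supply. We replace $\Gamma$ by an ordinal assumption: among individuals with the same outcome status, higher recorded risk never makes enrolment more likely. The assumption allows hidden selection of any strength. We show that, together with covariate-only target data, it determines a single worst case for all policies at each loss level, and we find this worst case in closed form for a scalar covariate. We then construct limit curves by linear programming. They are valid in finite samples for all policies simultaneously, need neither overlap nor a sampling model, and converge to the sharp bounds. With one covariate, logistic selection and Gaussian losses, the excess at sample size $N$ is of order $N^{-2/7}$ up to a logarithm, and no valid confidence bound has a better exponent.

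## 1 Introduction

Randomization protects a trial against confounding, but it does not decide who takes part. Volunteers are often healthier than the patients who will later be treated, in both recorded and unrecorded ways. A policy that looks safe in the trial may therefore cause large losses once deployed.

Ek and Zachariah (2024) address this problem with *limit curves*, which bound the loss of a future target individual at every probability level. They fit a sampling model to additional covariate data and assume that the true selection odds lie within a factor $\Gamma$ of the fitted odds. Since $\Gamma$ cannot be learned in their model, they choose it by comparison with omitted covariates. The certificate thus rests on a guessed number. Can the covariate data bound the hidden selection itself?

We show that they can, once the direction of selection on the recorded risk factors is known. If people who would be harmed tend to avoid the trial, then people whose covariates predict harm are also underrepresented. This imbalance can be concealed only by an opposing preference for high-risk covariates. When that preference is excluded, the observed imbalance limits the hidden selection.

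This reasoning has precedents, reviewed in Section 3. We determine exactly what it implies for tail losses and how to certify the result. The method we obtain

- uses no sensitivity parameter, sampling model or outcome model,
- is valid in finite samples for every policy at once, including policies learned from the same data,
- converges to the sharp bound, which we characterize for any number of covariates,
- and, for a scalar covariate under a shape condition, does so at the optimal rate up to a logarithm.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 contains the theorems, and Section 5 works out examples. Sections 6 and 7 discuss scope and limitations. Proofs are in the supplementary material.

## 2 Problem Formulation

An individual has covariates $X$ and unmeasured factors $U$. Under action $a\in\{1,\dots,K\}$, the loss $L(a)$ is drawn from $p(L\mid X,U,a)$. The indicator $S$ marks the trial population ($S=1$, law $P$) or the target population ($S=0$, law $Q$). The two may have different distributions of $(X,U)$. A policy draws an action from $p_\pi(a\mid X)$, and $Q_\pi$ is the resulting target law.

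The covariate space $\mathcal X$ is a product of $d$ sets, each an open interval or a set of integers. It is ordered coordinatewise, with larger values meaning higher risk. The covariate may be a single prespecified risk score. For sets, $B\le B'$ means that $x\le x'$ for all $x\in B$ and $x'\in B'$.

The data $\mathcal D$ consist of independent samples: $m$ draws of $(X,L(a))$ from $P$ in each arm $a$, and $n$ draws of $X$ from $Q$. Put $N=\min(m,n)$. For the loss $L_{n+1}$ of a new target individual under $\pi$, we seek a limit satisfying

$$\boxed{\ \mathbb P\{L_{n+1}\le \ell_\alpha(\mathcal D)\}\ge 1-\alpha,\qquad \forall\alpha\in(0,1).\ }\tag{1}$$

For an action $a$ and a level $\ell$, call $Y=\mathbf 1\{L(a)>\ell\}$ the *harm status*. Validity will rest on one assumption.

**Assumption M.** For every $a$, $\ell$ and $y\in\{0,1\}$, the enrolment probability $p(S=1\mid X=x,Y=y)$ is nonincreasing in $x$.

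The assumption does not depend on the value of $p(S=1)\in(0,1)$. It permits enrolment probabilities of zero, and it places no bound on how strongly enrolment depends on harm.

A sufficient condition helps to interpret it. Say that the trial has *monotone likelihood ratios* (MLR) if, under $P$, each $L(a)$ given $X=x$ has a positive density $p_a(l\mid x)$ with respect to a measure not depending on $x$, and $p_a(l\mid x')/p_a(l\mid x)$ is nondecreasing in $l$ whenever $x\le x'$.

**Lemma 2.1.** *Suppose the trial has MLR and, for each $a$, the density ratio $dQ/dP$ of $(X,L(a))$ exists and is nondecreasing in all its arguments. Then Assumption M holds.*

For example, let $L=\xi^\top X+U$ in the trial, with all $\xi_j>0$ and $U$ Gaussian and independent of $X$. Let the log odds of $S=0$ be $\beta^\top X+bU$ plus a constant. Since $\beta^\top X+bU=(\beta-b\xi)^\top X+bL$, the lemma applies when

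$$0\le b\le \min_j \beta_j/\xi_j .$$

In words, per unit of effect on the loss, the unmeasured factor selects no more strongly than the measured ones. Assumption M is a nonparametric version of this premise.

## 3 Background Literature

Bounds on selection odds go back to the sensitivity model of Tan (2006). Dorn and Guo (2023) derive sharp bounds under it, and Jin et al. (2023) give conformal prediction sets. Sensitivity analyses for generalizing trials include Nie et al. (2021), Huang (2024), Ek and Zachariah (2024) and Asiaee et al. (2026a,b). Each requires the analyst to specify or benchmark the size of the hidden bias. Breunig (2026) avoids a sensitivity parameter through restrictions on conditional mutual information, which differ from the order restriction used here.

The idea of bounding unobserved selection by observed selection is due to Altonji et al. (2005) and was developed for linear models by Oster (2019). Andridge and Little (2011) give a Gaussian version for survey nonresponse. Manski and Pepper (2000) replace exclusion restrictions by monotonicity.

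The closest work is D'Haultfœuille (2010). He identifies outcome-dependent selection when a covariate has no direct effect on selection, and he relaxes this exclusion to monotonicity. Assumption M adapts that relaxation to harm events. His bounds concern expectations of certain monotone functions of the outcome, and they come from two extreme mechanisms: selection on the covariate alone and selection on the outcome alone. We find that the worst case for a tail probability is generally neither of these. To our knowledge, its characterization, the finite-sample certificate and the optimal rates are new.

Optimizing over confidence bands under a shape constraint is a classical device (Hengartner and Stark, 1995). Donoho (1988) showed that one-sided inference can succeed for functionals that admit no useful two-sided inference. We use both ideas.

## 4 Method

We first find the bound that unlimited data would give, and then certify it from finite samples.

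### 4.1 Bounding the unmeasured selection

Fix $a$ and $\ell$, and omit them from the notation when possible. Define

$$v(x)=\frac{dQ_X}{dP_X}(x),\qquad \mu(x)=P(Y=1\mid X=x),\qquad r(x)=Q(Y=1\mid X=x).$$

The data identify the covariate ratio $v$ and the trial risk $\mu$, but not the target risk $r$. Call the problem *regular at $\ell$* if:

- $P_X$ has a positive density with respect to the product of Lebesgue and counting measures on $\mathcal X$;
- $v$ exists and is positive and continuous;
- each $\mu_a$ is continuous with values in $(0,1)$.

Regularity is used to describe sharpness. Finite-sample validity does not need it.

Up to a constant, the odds of $S=0$ given $X$ and $Y=y$ are

$$w_1=\frac{v\,r}{\mu},\qquad w_0=\frac{v\,(1-r)}{1-\mu}.\tag{2}$$

Let $\mathcal R$ be the set of functions $r:\mathcal X\to[0,1]$ for which both $w_0$ and $w_1$ are nondecreasing. Define

$$(\mathcal Br)(x)=\min\Big\{\frac{\mu(x)}{v(x)}\inf_{x'\ge x}w_1(x'),\ \ 1-\frac{1-\mu(x)}{v(x)}\sup_{x'\le x}w_0(x')\Big\}.\tag{3}$$

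**Theorem 4.1.** *Let the problem be regular at $\ell$.*

*(i) Under Assumption M, the iterates $\mathcal B^k1$ for action $a$ decrease to the greatest element $r_a^*$ of $\mathcal R$. For every policy,*

$$Q_\pi(L>\ell)\le \theta^*_\pi(\ell):=\sum_a \mathbb E_Q\big[p_\pi(a\mid X)\,r_a^*(X)\big].\tag{4}$$

*(ii) If $v$ is nondecreasing and the trial has MLR, then (4) is sharp. There is one pair of trial and target populations that satisfies Assumption M, generates the same data distribution, and attains equality for all policies.*

The constraints have a geometric meaning. Attach to each $x$ the line

$$\Lambda_x(t)=(1-t)\,w_0(x)+t\,w_1(x),\qquad 0\le t\le 1 .$$

It passes through the identified point $(\mu(x),v(x))$. Its slope measures the hidden selection, because $r=\mu+\mu(1-\mu)(w_1-w_0)/v$. Membership in $\mathcal R$ says that the lines are nonnegative and do not cross: $\Lambda_x\le\Lambda_{x'}$ for $x\le x'$.

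Suppose $x\le x'$ and $\mu(x)<\mu(x')$. Then $\Lambda_x$ passes on or below the point for $x'$, and $\Lambda_{x'}$ passes on or above the point for $x$. Hence, at both $x$ and $x'$,

$$w_1-w_0\le \frac{v(x')-v(x)}{\mu(x')-\mu(x)}.\tag{5}$$

For a scalar covariate, these secants give the full answer. Suppose $\mu$ is strictly increasing. For $x_1<x_2$, let $T_{x_1x_2}$ be the affine function through $(\mu(x_1),v(x_1))$ and $(\mu(x_2),v(x_2))$. We also allow $x_1=-\infty$, with associated point $(0,0)$. Put

$$\underline W(x)=\sup_{x_1\le x,\ x_2>x_1}T_{x_1x_2}(0),\qquad \overline W(x)=\inf_{x_2\ge x,\ x_1<x_2}T_{x_1x_2}(1).$$

Call the problem *S-shaped* if $\mu$ maps $\mathcal X$ onto $(0,1)$ and $v=V(\mu)$, where $V$ is nondecreasing, concave on $(0,t^*]$, convex on $[t^*,1)$, and differentiable at $t^*\in(0,1)$. Write $T$ for the tangent at $t^*$ and $x^*=\mu^{-1}(t^*)$.

**Theorem 4.2.** *In the setting of Theorem 4.1(i), let $d=1$ and let $\mu$ be strictly increasing. Then*

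$$r^*=\min\Big\{\frac{\mu\,\overline W}{v},\ \ 1-\frac{(1-\mu)\,\underline W}{v}\Big\}.\tag{6}$$

*If the problem is S-shaped, the worst case has $w_1=T(1)$ for $x\le x^*$ and $w_0=T(0)$ for $x\ge x^*$. For the policy that always takes action $a$,*

$$\theta^*=Q(X>x^*)+T(1)\,P(X\le x^*,Y=1)-T(0)\,P(X>x^*,Y=0).\tag{7}$$

Under a postulated bound $v/\Gamma\le w_y\le \Gamma v$, the worst-case risk is (6) with $\underline W=v/\Gamma$ and $\overline W=\Gamma v$. Here the observed distributions determine both limits.

### 4.2 Certifying the out-of-sample limit

Plugging estimates into (6) is unsafe, since one accidentally flat secant would make the bound too small. We use an integrated constraint instead. Write $P_a(B,y)=P(X\in B,Y=y)$, and define $Q_a(B,y)$ likewise. Assumption M implies

$$Q_a(B,y)\,P_a(B',y)\le Q_a(B',y)\,P_a(B,y)\qquad\text{whenever } B\le B'.\tag{8}$$

The grid $\{j2^{-k}:j\in\mathbb Z,\ |j|\le 4^k\}$ cuts the real line into points and open intervals. A *cell* of level $k$ is a nonempty intersection of $\mathcal X$ with a product of these pieces. A *box* is defined in the same way from intervals that are unions of pieces. We take $k=\lceil\log_2N\rceil$.

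For $\delta\in(0,1)$, set

$$\eta^2=\frac4N\Big[2(d+1)\log(2N+1)+\log\frac{8(K+1)}{\delta}\Big].$$

From the empirical frequencies, form the bands

$$P_a^\pm=\big(\widehat P_a^{1/2}\pm\eta\big)_+^2,\qquad Q^\pm=\big(\widehat Q_X^{1/2}\pm\eta\big)_+^2 .$$

Introduce a variable $q_a(C,y)\ge0$ for each action, cell and harm status, and extend it to boxes by summation. Let $\widehat\theta_\pi(\ell)$ be the value of the linear program

$$
\begin{aligned}
\text{maximize}\quad&\sum_{a}\sum_C q_a(C,1)\,\sup_{x\in C}p_\pi(a\mid x)\\
\text{subject to}\quad&Q^-(B)\le q_a(B,0)+q_a(B,1)\le Q^+(B)&&\text{for all } a \text{ and boxes } B,\\
&q_a(B,y)\,P_a^-(B',y)\le q_a(B',y)\,P_a^+(B,y)&&\text{for all } a,y\text{ and boxes } B\le B'.
\end{aligned}\tag{9}
$$

If the program is infeasible, set $\widehat\theta_\pi(\ell)=1$. Infeasibility rejects Assumption M at level $\delta$. The limit curve is

$$\ell_\alpha(\mathcal D)=\inf\{\ell:\widehat\theta_\pi(\ell)\le\alpha-\delta\},\qquad \inf\emptyset=\infty.\tag{10}$$

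The program changes only at observed losses, so at most $Km+1$ programs give the whole curve.

**Theorem 4.3.** *Let Assumption M hold.*

*(i) For all sample sizes, with probability at least $1-\delta$,*

$$Q_\pi(L>\ell)\le\widehat\theta_\pi(\ell)\qquad\text{for all }\pi\text{ and }\ell .$$

*The limit (10) satisfies (1), even if $\pi$ is chosen using $\mathcal D$.*

*(ii) Let the problem be regular at $\ell$, take $\delta=1/N$, and let $N\to\infty$. Then $\widehat\theta_\pi(\ell)\to\theta^*_\pi(\ell)$ in probability for every policy that is continuous almost everywhere. If $\widehat\pi$ minimizes $\widehat\theta_\pi(\ell)$, then $\widehat\theta_{\widehat\pi}(\ell)$ converges in probability to $\min_\pi\theta_\pi^*(\ell)=\mathbb E_Q[\min_a r_a^*(X)]$.*

*Remark 1:* We use bands because the weight-quantile step in Theorem 4.1 of Ek and Zachariah (2024) is not valid without a further condition. Its proof treats a target weight as exchangeable with trial weights. For a counterexample, take one action, a binary covariate, $L=X$, $P(X=1)=\epsilon$, $Q(X=1)=1/2$ and exact odds. Split 200 trial observations equally. When all of them have $X=0$, their choice $\beta=0.01$ gives a 90% limit of $0$. Its coverage is therefore at most $1/2+100\epsilon$.

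### 4.3 The price of finite samples

The bound (7) depends on a tangent, whereas (9) assumes no smoothness and has no bandwidth. The program nevertheless attains the best exponent. Below, $\delta=1/N$, and constants depend on the populations but not on $N$.

**Theorem 4.4.** *Let Assumption M hold, let the problem be regular at $\ell$, and let $N$ be sufficiently large.*

*(i) If $\mathcal X$ is finite, then with probability at least $1-1/N$, we have $0\le\widehat\theta_\pi-\theta_\pi^*\le C\sqrt{\log N/N}$ for all $\pi$.*

*For the remaining parts, let $d=1$, let the policy be constant, and let the problem be S-shaped. Near $x^*$, suppose that the density of $P_X$ is bounded above and away from zero and that $\mu$ is bi-Lipschitz.*

*(ii) If $|V(t)-T(t)|\le C_0|t-t^*|^{\gamma+1}$ near $t^*$ for some $\gamma>0$, then with probability at least $1-1/N$,*

$$0\le\widehat\theta-\theta^*\le C\,(\log N/N)^{\gamma/(2\gamma+3)} .$$

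*If $V=T$ near $t^*$, the exponent improves to $1/2$.*

*(iii) Suppose the trial has MLR and $|V(t)-T(t)|\ge c_0|t-t^*|^{\gamma+1}$ near $t^*$, with $c_0,\gamma>0$. Let $\widetilde\theta$ be any statistic that bounds $Q_\pi(L>\ell)$ from above with probability at least $3/4$ whenever Assumption M holds. Then, under the given populations,*

$$\mathbb P\big\{\widetilde\theta-\theta^*\ge c\,N^{-\gamma/(2\gamma+3)}\big\}\ge 1/2 .$$

## 5 Analytical Illustrations

### 5.1 Balanced and irrelevant covariates

Suppose that each $x$ belongs to an ordered pair along which $\mu$ strictly increases. If the covariates are balanced, so that $v\equiv1$, then (5) gives $r^*=\mu$. Under Assumption M, balance thus certifies the trial's own tail probabilities as bounds for the target.

More generally, suppose the true odds $w_0,w_1$ are equal at the two ends of each such pair. Then (5) is an equality for the true mechanism, and $r^*=r$. This happens when some prognostic covariate has no effect on enrolment given the other covariates and harm status. The certificate then converges to the *true* target risk, however strong the hidden selection is. The analyst need not know which covariate has this property.

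### 5.2 Logistic selection and Gaussian losses

Let $\mathcal X=\mathbb R^d$ with a positive trial density, and let $v(x)\propto\exp(\beta^\top x)$ with all $\beta_j\ge0$. In the trial, let $L(a)\mid X=x$ be $\mathcal N(\xi^\top x,\sigma^2)$ with all $\xi_j>0$. These conditions describe only the observed distributions. The hidden mechanism remains nonparametric. Put

$$z=\frac{\xi^\top x-\ell}{\sigma},\qquad \kappa=\sigma\min_j\frac{\beta_j}{\xi_j}.$$

**Corollary 5.1.** *With $\Phi$ and $\phi$ the standard normal distribution function and density, the sharp worst-case risk is*

$$
r^*(x)=\begin{cases}
e^{-\kappa(z+\kappa)}\,\Phi(z)\,\Big(1+\dfrac{\kappa\Phi(\kappa)}{\phi(\kappa)}\Big), & z\le-\kappa,\\[2ex]
1-e^{-\kappa(z+\kappa)}\,\Phi(-z)\,\Big(1-\dfrac{\kappa\Phi(-\kappa)}{\phi(\kappa)}\Big), & z\ge-\kappa .
\end{cases}
$$

*For $d=1$, $\kappa>0$ and a continuous trial density, Theorem 4.4 applies with $\gamma=2$, giving the exponent $2/7$.*

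For an individual whose trial risk is 5%, the formula gives:

| $\kappa$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| $r^*$ | 0.050 | 0.066 | 0.098 | 0.176 | 0.427 |

Since $r^*\to0$ as $\ell\to\infty$, the population limit curve is finite at every level $\alpha$.

The relevant quantity is the *smallest ratio* of selection strength to prognostic strength. Omitted-covariate benchmarks consider selection strength alone, and they can be misleading. If enrolment depends only on the loss, with log-odds slope $b>0$, then $\beta=b\xi$. As $\xi\to0$, the benchmark ratios tend to one, while the target risk remains $\Phi(z+b\sigma)$ against a trial risk of $\Phi(z)$. The index $\kappa=b\sigma$ retains this discrepancy.

## 6 Discussion

Target covariates are usually used to correct measured selection, with a separate assumption fixing the size of what remains. Under an order restriction, the same data also bound the remainder. At each loss level the worst case is common to all covariate values, so the policy with the best bound simply chooses $\arg\min_a r_a^*(x)$.

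The argument also applies to hidden confounding in an observational study. For a fixed action, the individuals who received it play the role of the trial, and the others supply the covariate-only sample.

## 7 Broader Impact and Limitations

Assumption M is substantive and can be refuted only in part. It can fail when a trial deliberately recruits high-risk patients, or when an independent unmeasured factor selects more strongly, per unit of loss, than a measured one. The certificate can then be too optimistic. The covariates and their directions should be fixed on subject-matter grounds before the data are examined.

The size of (9) grows exponentially with $d$, so the method is intended for a few risk factors or a score. The bands have conservative constants, and we have not studied their numerical performance. Optimal rates for several continuous covariates remain open. Without the conditions of Theorem 4.1(ii), our bounds remain valid, but combining constraints across loss levels might tighten them.

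# Supplementary Material

## A Proofs

### A.1 Consequences of monotone selection

**Proof of (8).** Fix $y$ and let $e(x)=p(S=1\mid x,y)$. For $x\le x'$, Assumption M gives

$$(1-e(x))\,e(x')\le(1-e(x'))\,e(x).$$

Integrate over $x\in B$ and $x'\in B'$, each against the pooled law of $X$ on $\{Y=y\}$. Dividing by $p(S=0)p(S=1)$ gives (8). ∎

**Proof of Lemma 2.1.** Let $w(x,l)$ be the density ratio. For a harm status $y$ of positive probability, the odds of $S=0$ given $(x,y)$ are proportional to $\mathbb E_P[w(x,L)\mid X=x,Y=y]$. Restricting two densities to the same half-line preserves monotonicity of their ratio. The law of $L$ given $(x,y)$ is therefore stochastically nondecreasing in $x$. Since $w$ is nondecreasing in both arguments, the odds are nondecreasing in $x$. ∎

The next lemma converts (8) back into pointwise monotonicity. Measures are completed, so coordinatewise monotone functions are measurable in the regular setting.

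**Lemma A.1.** *Assume regularity. For measurable $r:\mathcal X\to[0,1]$, set $q(B,1)=\int_Br\,dQ_X$ and $q(B,0)=\int_B(1-r)\,dQ_X$. If $r\in\mathcal R$, then $q$ satisfies (8) in place of $Q_a$. Conversely, if $q$ satisfies (8) for all ordered pairs of cells of the same level, then $r$ agrees almost everywhere with an element of $\mathcal R$.*

*Proof.* By (2), $q(B,y)=\int_Bw_y\,dP_a(\cdot,y)$. The first claim follows by integrating $w_y(x)\le w_y(x')$.

For the converse, let $C_k(x)$ be the level-$k$ cell containing $x$. These partitions are nested and generate the Borel sets. By martingale convergence, on a set $E$ of full measure,

$$w_y(x)=\lim_k \frac{q(C_k(x),y)}{P_a(C_k(x),y)},\qquad y=0,1 .$$

Write $x\prec x'$ if $x\le x'$ with strict inequality in every continuous coordinate. In that case $C_k(x)\le C_k(x')$ for large $k$. Hence $w_y(x)\le w_y(x')$ whenever $x\prec x'$ are in $E$. If all coordinates are discrete, then $E=\mathcal X$ and we are done.

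Otherwise, define the nondecreasing functions

$$\widetilde w_y(x)=\sup\{w_y(x'):x'\in E,\ x'\prec x\}.$$

For any $x$, choose $x_i\in E$ with $x_i\prec x$ and $x_i\to x$. Every $x'\prec x$ satisfies $x'\prec x_i$ eventually, so $w_y(x_i)\to\widetilde w_y(x)$. Continuity of $\mu$ and $v$ then gives $(1-\mu)\widetilde w_0+\mu\widetilde w_1=v$ everywhere. Thus $\widetilde r=\mu\widetilde w_1/v$ belongs to $\mathcal R$.

Let $\mathbf e$ be the indicator vector of the continuous coordinates. For $x\in E$ and small $t>0$,

$$\widetilde w_y(x)\le w_y(x)\le\widetilde w_y(x+t\mathbf e).$$

On each line parallel to $\mathbf e$, the monotone function $\widetilde w_y$ has at most countably many jumps. Fubini's theorem gives $\widetilde w_y=w_y$ almost everywhere. ∎

### A.2 Proof of Theorem 4.1

(i) By (8) and Lemma A.1, the true risk has a version in $\mathcal R$. In particular, $\mathcal R$ is nonempty.

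The operator $\mathcal B$ preserves order and satisfies $\mathcal Br\le r$. Its fixed points with values in $[0,1]$ are exactly the elements of $\mathcal R$. Therefore $\mathcal B^k1$ decreases and stays above every element of $\mathcal R$.

Each value $(\mathcal Br)(x)$ is an infimum of increasing affine functions of single values $r(x')$. Hence $\mathcal B$ commutes with decreasing limits. The limit $r^*$ is a fixed point in $[0,1]$, and so it is the greatest element of $\mathcal R$. Inequality (4) follows from $Q_\pi(L>\ell)=\sum_a\mathbb E_Q[p_\pi(a\mid X)r_a(X)]$.

(ii) Since $v$ is nondecreasing, $\mu_a\in\mathcal R$. The preceding argument shows that $r_a^*$ exists and $r_a^*\ge\mu_a$. The corresponding odds satisfy $w_{0,a}^*\le v\le w_{1,a}^*$. Consequently,

$$w_a(x,l)=w_{0,a}^*(x)\mathbf 1\{l\le\ell\}+w_{1,a}^*(x)\mathbf 1\{l>\ell\}$$

is nondecreasing in all arguments. Its trial expectation given $X=x$ is $v(x)$.

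Keep $P_X$ and $Q_X$, and let $U=(L(1),\dots,L(K))$. In each population make these components independent given $X$. Give them densities $p_a(l\mid x)$ in the trial and $p_a(l\mid x)w_a(x,l)/v(x)$ in the target.

The data distribution is unchanged. The density ratio of $(X,L(a))$ is $w_a$, so Lemma 2.1 gives Assumption M at every loss level. The target risk at level $\ell$ is $r_a^*$ for every action, which gives equality in (4). ∎

### A.3 Proof of Theorem 4.2

Let $\bar r$ be the right side of (6).

*Upper bound.* Take $r\in\mathcal R$. For $x_1<x_2$ in $\mathcal X$, inequality (5) gives

$$w_0(x_1)\ge T_{x_1x_2}(0),\qquad w_1(x_2)\le T_{x_1x_2}(1).$$

For $x_1=-\infty$, the corresponding facts are $w_0\ge0$ and $w_1(x_2)\le v(x_2)/\mu(x_2)$. Monotonicity now gives $w_0\ge\underline W$ and $w_1\le\overline W$, so $r\le\bar r$. Since $\mathcal R$ is nonempty, both envelopes are finite and $0\le\bar r\le1$.

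*Feasibility.* It remains to prove that $\bar r\in\mathcal R$. Define the decreasing functions

$$f_x(b)=\frac{v(x)-\mu(x)b}{1-\mu(x)},\qquad g_x(b)=\frac{v(x)-(1-\mu(x))b}{\mu(x)} .$$

For a line through $(\mu(x),v(x))$, the function $f_x$ maps its right endpoint to its left endpoint, and $g_x$ does the reverse. The odds associated with $\bar r$ are

$$\bar w_0(x)=\max\{\underline W(x),f_x(\overline W(x))\},\qquad \bar w_1(x)=\min\{\overline W(x),g_x(\underline W(x))\}.$$

Both envelopes are nondecreasing by definition. If a line $T'$ passes through the point for $u\in\mathcal X$, then

$$f_u(b)=T'(0)+\frac{\mu(u)}{1-\mu(u)}\big(T'(1)-b\big),\qquad g_u(b)=T'(1)-\frac{1-\mu(u)}{\mu(u)}\big(b-T'(0)\big).$$

Apply this with $T'=T_{uu'}$, where $u<u'$, and consider the two possible signs of each bracket. This gives

$$f_u(b)\le\max\{T_{uu'}(0),f_{u'}(b)\},\qquad g_{u'}(b)\ge\min\{T_{uu'}(1),g_u(b)\}.\tag{11}$$

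Fix $x<x'$. Take any secant $T'=T_{x_1x_2}$ with $x_2\ge x$, and set $u=\min(x_2,x')$. By (11), or trivially if $u=x$,

$$f_x(T'(1))\le\max\{\underline W(x'),f_u(T'(1))\}.$$

- If $u=x_2$, then $f_u(T'(1))=T'(0)\le\underline W(x')$.
- If $u=x'<x_2$, then $T'(1)\ge\overline W(x')$, so $f_u(T'(1))\le\bar w_0(x')$.

Taking the supremum over these secants gives $f_x(\overline W(x))\le\bar w_0(x')$. Hence $\bar w_0(x)\le\bar w_0(x')$.

Next take $T'=T_{x_1x_2}$ with $x_1\le x'$, and set $u=\max(x_1,x)$. In the same way,

$$g_{x'}(T'(0))\ge\min\{\overline W(x),g_u(T'(0))\}.$$

- If $u=x_1$, then $g_u(T'(0))=T'(1)\ge\overline W(x)$.
- If $u=x>x_1$, then $T'(0)\le\underline W(x)$, so $g_u(T'(0))\ge\bar w_1(x)$.

Taking the infimum gives $\bar w_1(x')\ge\bar w_1(x)$. This proves (6).

*The S-shaped case.* The secants $T_{x^*x_2}$ converge to $T$ as $x_2\downarrow x^*$. Thus $\overline W(x)\le T(1)$ for $x\le x^*$, and $\underline W(x)\ge T(0)$ for $x\ge x^*$. It suffices to show that the stated odds are feasible. With $t=\mu(x)$ and $D=V-T$, they are

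$$
(w_0,w_1)=\begin{cases}\big(T(0)+D(t)/(1-t),\ T(1)\big),&t\le t^*,\\ \big(T(0),\ T(1)+D(t)/t\big),&t\ge t^*.\end{cases}
$$

To the left of $t^*$, concavity makes $-D(t)/(t^*-t)$ nonnegative and nonincreasing. The same is true of $(t^*-t)/(1-t)$, so $w_0$ is nondecreasing. To the right, convexity makes $D(t)/(t-t^*)$ nonnegative and nondecreasing. The same is true of $(t-t^*)/t$, so $w_1$ is nondecreasing.

Finally, $w_0\to V(0+)\ge0$ as $t\downarrow0$, and $w_1\ge T(1)\ge V(t^*)>0$. The odds are therefore feasible. Integrating them gives (7). ∎

### A.4 Proof of Theorem 4.3

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Consider $s$ independent draws from a law $F$, and a class of sets with growth function $\Pi$. Put $\tau^2=4[\log\Pi(2s)+\log(4/\delta')]/s$. Each of the inequalities

$$F-\widehat F\le\tau\sqrt F,\qquad \widehat F-F\le\tau\sqrt{\widehat F}$$

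holds uniformly over the class with probability at least $1-\delta'$. Together they imply $|F^{1/2}-\widehat F^{1/2}|\le\tau$.

Products of $d+1$ intervals have $\Pi(2s)\le(2s+1)^{2(d+1)}$. Apply the inequalities to our $K+1$ samples with $\delta'=\delta/(2K+2)$. Since $\log(2s+1)/s$ decreases in $s$, all deviations are at most $\eta$. On an event $G$ of probability at least $1-\delta$, it follows that

$$\big(P_a^{1/2}-2\eta\big)_+^2\le P_a^-\le P_a\le P_a^+\le\big(P_a^{1/2}+2\eta\big)^2\tag{12}$$

for all $a$, $\ell$, $y$ and boxes. The same bounds hold for $Q_X$ and $Q^\pm$.

(i) On $G$, (8) and (12) show that the true masses $Q_a(C,y)$ are feasible in (9). Their objective value is at least $Q_\pi(L>\ell)$, for every $\pi$ and $\ell$.

If the set in (10) is nonempty, right-continuity gives $Q_\pi(L>\ell_\alpha)\le\alpha-\delta$ on $G$. If it is empty, as it always is when $\alpha<\delta$, the limit cannot be exceeded. Averaging over the data proves (1).

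(ii) By Lemma A.1, the masses generated by the functions $r_a^*$ are feasible on $G$. Hence $\widehat\theta_\pi\ge\theta_\pi^*$ for all policies on this event.

For the reverse inequality, take any sequence of data sets in $G$, with $N\to\infty$, and any feasible solutions $q^N$. The solutions are bounded, and there are countably many cells over all levels. From any subsequence we can therefore extract a further subsequence along which $q_a^N(C,y)$ converges for every $a$, $C$ and $y$. Call the limit $q_a(C,y)$.

Since $\eta\to0$, (12) shows that $q_a(C,0)+q_a(C,1)=Q_X(C)$ and that $q_a$ satisfies (8) on ordered cells. The limit is additive under refinement. Thus $q_a(C_k(x),1)/Q_X(C_k(x))$ is a martingale under $Q_X$ with values in $[0,1]$. Its limit $\rho_a$ satisfies $q_a(C,1)=\int_C\rho_a\,dQ_X$. Lemma A.1 gives $\rho_a\le r_a^*$ almost everywhere.

For any fixed level $k$, replacing the suprema in (9) by suprema over level-$k$ cells can only increase the objective once $N$ is large. Its upper limit is therefore at most

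$$\sum_a\int r_a^*(x)\sup_{x'\in C_k(x)}p_\pi(a\mid x')\,dQ_X(x).$$

For an almost everywhere continuous policy, this tends to $\theta_\pi^*$ as $k\to\infty$, by dominated convergence. Since $\mathbb P(G)\to1$, the first claim follows.

A minimizer $\widehat\pi$ exists among the policies that are constant on cells. On $G$, for any fixed policy $\pi$,

$$\min_{\pi'}\theta^*_{\pi'}\le\widehat\theta_{\widehat\pi}\le\widehat\theta_\pi .$$

Policies that are constant on the cells of some fixed level are almost everywhere continuous, and they are dense among all policies in $L^1(Q_X)$. Applying the first claim to them proves the second. ∎

### A.5 Proof of Theorem 4.4

In parts (i) and (ii) we work on $G$, where $\widehat\theta\ge\theta^*$ and $\eta\asymp\sqrt{\log N/N}$.

(i) For large $N$, all cells are single points. Consider the polytope obtained from (9) by replacing the bands with their population values. Its points correspond to one element of $\mathcal R$ per action, so its maximal objective value is $\theta_\pi^*$.

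By (12), every feasible point of (9) violates the population constraints by $O(\eta)$. Hoffman's (1952) theorem states that the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. The objective coefficients lie in $[0,1]$, so $\widehat\theta_\pi\le\theta_\pi^*+O(\eta)$ uniformly in $\pi$.

(ii) Choose a grid point $x_0$ within $1/N$ of $x^*$. Let $h\ge1/N$ be a small multiple of the grid width, chosen so that $\zeta=\eta/\sqrt h\to0$. Consider the boxes

$$I=(x_0-h,x_0],\quad J=(x_0,x_0+h],\quad I_\infty=\{x\le x_0\},\quad J_\infty=\{x>x_0\}.$$

For each of them, $Q_X(B)$ and both $P_a(B,y)$ are at least $ch$. By (12), their bands have relative error $O(\zeta)$.

For feasible $q$, put $\omega_y(B)=q_a(B,y)/P_a(B,y)$. The first constraint in (9) bounds $\omega_y(I)$ and $\omega_y(J)$ by a constant. The second then gives

$$\omega_y(I)\le\omega_y(J)+C\zeta,\qquad \omega_1(I_\infty)\le\omega_1(J)+C\zeta,\qquad \omega_0(J_\infty)\ge\omega_0(I)-C\zeta.\tag{13}$$

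For $B\in\{I,J\}$, let $\mu_B=P_a(B,1)/P_X(B)$ and $\Lambda_B(t)=(1-t)\omega_0(B)+t\omega_1(B)$. Put $e=\zeta+h^{\gamma+1}$. The first constraint and the bound on $V-T$ yield

$$\Lambda_B(\mu_B)=\frac{Q_X(B)}{P_X(B)}+O(\zeta)=T(\mu_B)+O(e).$$

By (13), $\Lambda_I\le\Lambda_J+C\zeta$ on $[0,1]$. Hence each of the affine functions $\Lambda_I-T$ and $\Lambda_J-T$ is at least $-Ce$ at $\mu_I$ and at most $Ce$ at $\mu_J$. The local assumptions give $\mu_J-\mu_I\ge ch$, so both functions have slope at most $Ce/h$. Extrapolating to the endpoints gives

$$\omega_1(J)\le T(1)+Ce/h,\qquad \omega_0(I)\ge T(0)-Ce/h .$$

Combining these bounds with (13) and (7),

$$
\begin{aligned}
q_a(\mathcal X,1)&\le Q^+(J_\infty)+\omega_1(I_\infty)P_a(I_\infty,1)-\omega_0(J_\infty)P_a(J_\infty,0)\\
&\le\theta^*+C\big(\eta h^{-3/2}+h^\gamma+1/N\big).
\end{aligned}
$$

Take $h\asymp\eta^{2/(2\gamma+3)}$. If $V=T$ near $t^*$, the term $h^\gamma$ is absent, and we take $h$ to be a small constant.

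(iii) For small $\epsilon>0$, steepen the tangent to $T_\epsilon(t)=T(t)+\epsilon(t-t^*)$, and define

$$V_\epsilon=\min(V,T_\epsilon)\ \text{ on }(0,t^*],\qquad V_\epsilon=\max(V,T_\epsilon)\ \text{ on }[t^*,1).$$

On either side of $t^*$, the ratio $|V(t)-T(t)|/|t-t^*|$ is nondecreasing in the distance from $t^*$. The assumed lower bound therefore gives $V_\epsilon=V$ for $|t-t^*|\ge h:=C\epsilon^{1/\gamma}$. Everywhere, $|V_\epsilon-V|\le\epsilon h$.

The function $V_\epsilon$ is positive and nondecreasing, concave to the left of $t^*$ and convex to the right. It equals $T_\epsilon$ near $t^*$, because $V-T=o(|t-t^*|)$. It is thus S-shaped with tangent $T_\epsilon$.

Let $\psi=V_\epsilon(\mu)/V(\mu)$. Then $|\psi-1|\le C\epsilon h$, and $\psi=1$ outside a set of mass $O(h)$ under both $P_X$ and $Q_X$. Perturb the distribution with the smaller sample:

- if $n\le m$, replace $Q_X$ by the law proportional to $\psi\,dQ_X$;
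- otherwise, replace $P_X$ by the law proportional to $dP_X/\psi$.

Keep the trial's conditional loss distributions. In either case the new covariate ratio is $ZV_\epsilon(\mu)$, where $Z=1+O(\epsilon h^2)$. The altered marginal moves by $O(\epsilon h^2)$ in total variation and by $O(\epsilon^2h^3)$ in $\chi^2$ divergence.

Theorem 4.1(ii) supplies populations that satisfy Assumption M, generate this new data distribution, and attain its sharp bound. By (7), their true target risk is

$$\theta^*+\epsilon\Big[(1-t^*)P(X\le x^*,Y=1)+t^*P(X>x^*,Y=0)\Big]+O(\epsilon h^2).$$

This is at least $\theta^*+c_1\epsilon$ for small $\epsilon$. Under the perturbed distribution, validity forces $\widetilde\theta\ge\theta^*+c_1\epsilon$ with probability at least $3/4$.

At most $KN$ observations have changed distribution. The Kullback–Leibler divergence between the two data distributions is therefore $O(N\epsilon^{2+3/\gamma})$. Choose $\epsilon=c_2N^{-\gamma/(2\gamma+3)}$ with $c_2$ small. Pinsker's inequality bounds the total variation distance by $1/4$. The same event then has probability at least $1/2$ under the original distribution. ∎

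### A.6 Proof of Corollary 5.1

Let $j$ minimize $\beta_j/\xi_j$. We have $\mu=\Phi(z)$ and $v=u(x)e^{\kappa z}$, where

$$u(x)\propto\exp\{(\beta-\kappa\xi/\sigma)^\top x\}.$$

The function $u$ is nondecreasing and does not depend on $x_j$. On each line parallel to coordinate $j$, the curve is therefore a constant multiple of $V(t)=\exp(\kappa\Phi^{-1}(t))$. Its slope is

$$V'(\Phi(z))=\kappa\sqrt{2\pi}\,e^{\kappa z+z^2/2},$$

which decreases until $z=-\kappa$ and increases afterwards. The curve is S-shaped, with tangent endpoints

$$T(0)=e^{-\kappa^2}\Big(1-\frac{\kappa\Phi(-\kappa)}{\phi(\kappa)}\Big),\qquad T(1)=e^{-\kappa^2}\Big(1+\frac{\kappa\Phi(\kappa)}{\phi(\kappa)}\Big).$$

The argument of Section A.3, applied on each line, shows that the stated function bounds every element of $\mathcal R$. Its odds are $u(x)$ times nonnegative nondecreasing functions of $z$, so they are nondecreasing in every coordinate. The function thus belongs to $\mathcal R$ and equals $r^*$. Theorem 4.1(ii) gives sharpness.

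For $\kappa>0$, the slope has a strictly positive second derivative at its minimum. Hence $|V(t)-T(t)|\asymp|t-t^*|^3$, which is the case $\gamma=2$. ∎
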